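# Device Selection and the Minimax Optimality Gap of Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to universal constants, the smallest optimality gap that wireless federated learning (FL) can reach over noisy fading downlink and uplink channels. The minimum is taken over all codes, local training rules, aggregation rules and power control policies. The losses are convex, $G$-Lipschitz and $L$-smooth, and the model lies in a high-dimensional ball of radius $R$. Let $\Gamma$ be the downlink signal-to-noise ratio (SNR) times the logarithm of the number of rounds, and let $\kappa=\min\{LR/G,\sqrt{\Gamma\ln\Gamma}\}$. First, if each device of a large population is selected at most once, the minimax gap has order $GR\kappa/(\Gamma(1+\ln\kappa))$. For nonsmooth losses this is $GR/\sqrt{\Gamma\ln\Gamma}$. Furthermore, if the parameter server (PS) may select a device again, the minimax gap has order $GR/\Gamma$ for every $L\ge G/R$, although the devices remember nothing between rounds. An analog scheme attains this second rate. For nonsmooth losses, repeated selection therefore doubles the SNR exponent of wireless FL.

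## I. Introduction

Future wireless networks are expected to train machine learning models on data held by edge devices. In federated learning (FL) [2], a parameter server (PS) does so by repeatedly broadcasting a model and aggregating the resulting local updates. Both transmissions suffer from fading and noise. In large deployments a device may take part only once [3], so it cannot rely on an earlier copy of the model.

Many studies address the uplink, where over-the-air computation (AirComp) adds the updates in the channel. The authors in [4] combined device selection with beamforming, and the authors in [5] chose the transmit powers to minimize a bound on the optimality gap. The authors in [6] proved lower bounds for optimization over a Gaussian uplink. In these works the devices receive the model exactly.

For an imperfect downlink, the authors in [7] compared analog and digital broadcasting. The authors in [8], [9] found SNR schedules that preserve the noiseless convergence rate. In [10], rateless broadcasting was analyzed through a bound with a persistent distortion term. The authors in [11] proved that gradient descent with compressed models converges to a neighborhood of the optimum, and the authors in [12] let devices download part of the model in advance. Guo *et al.* [1], the starting point of this paper, bounded the optimality gap with both links noisy and minimized the bound over device selection and transmit powers.

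These downlink results concern particular algorithms. They leave open how much of the gap is unavoidable and how much device selection can remove. This paper answers both questions for convex losses. The contributions are as follows.

- **One-shot selection.** When each device is selected at most once, we find the exact order of the minimax gap, including its logarithmic factor. The lower bound allows unlimited local computation and non-causal channel state information (CSI). The matching scheme uses the curvature of the local loss as side information for decoding.
- **Repeated selection.** When a device can be selected again, we show that the gap no longer depends on smoothness. The PS pre-compensates its analog broadcast with an estimate of the selected device's gradient, and local training suppresses the downlink noise. No code improves on this scheme by more than a constant factor.

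The closest converses we know concern distributed learning with a single round or without interaction [13], [14]. Here the number of rounds may be nearly exponential in the dimension.

Several of our tools are classical. The lower bounds use the index problem [15], rejection sampling [16], and the energy method of Kaufman and Mattila for random projections [17]. The one-shot scheme uses Gaussian smoothing [18] and Wyner–Ziv binning [19]. The analog scheme is a damped dual proximal-point iteration [20]. It was suggested by Dudley's use of the nearest-point map to approximate convex bodies [21].

Section II gives the system model. Section III states the main theorem, and Section IV constructs the optimal schemes. Section V concludes, and the Appendix proves the lower bounds.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $B(a,r)$ is a closed ball, and $\omega_m$ is the volume of the unit ball of $\mathbb R^m$. Information is measured in nats. The letter $C$ denotes universal constants, and $\asymp$ denotes equality up to universal constant factors.

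## II. System Model

### A. Preliminaries

A population of devices is a distribution $\mathcal P$ over loss functions on $\mathbb R^d$. Each newly called device holds an independent loss $f\sim\mathcal P$. The PS does not know $\mathcal P$ and wants to solve

$$F^*=\min_{w\in\mathcal W}F(w),\qquad F(w)=\mathbb E_{f\sim\mathcal P}f(w),\qquad \mathcal W=B(0,R).$$

A weighted finite sum of local losses is the case of finitely supported $\mathcal P$.

### B. Wireless FL Protocols

Training lasts $T$ rounds, with at most $N$ devices per round. Devices are numbered $k\le NT$ in the order in which they are first called. The fading is Rayleigh: the gains $|h_k^{\rm dl}(t)|^2$ and $|h_k^{\rm up}(t)|^2$ are independent exponential variables with mean one. After phase compensation, each link offers $d$ real channel uses per round. All noise vectors are independent $\mathcal N(0,I_d)$. Round $t$ has three steps.

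1. **Broadcasting:** The PS sends any function $x(t)$ of its past observations with $\|x(t)\|^2\le d$. A selected device $k$ receives
$$y_k(t)=\sqrt\gamma\,|h_k^{\rm dl}(t)|\,x(t)+z_k(t).$$
2. **Local Model Update:** Device $k$ computes any function $x_k(t)$ of its loss $f_k$ and of $y_k(t)$, subject to $\|x_k(t)\|^2\le d$. It may stay silent. It keeps nothing for later rounds.
3. **Model Aggregation:** The PS observes
$$y(t)=\sum_k\sqrt{\gamma_u}\,|h_k^{\rm up}(t)|\,x_k(t)+z(t).$$

At the end the PS outputs $\hat w\in\mathcal W$. Every rule may depend on $t$ and $k$, on all past and future gains, and on a random seed shared by all nodes.

We distinguish two kinds of selection. Under **one-shot selection**, the devices of each round are new. Under **repeated selection**, the PS may also select devices it has called before. The corresponding minimax gaps $\mathcal E_{\rm one}$ and $\mathcal E_{\rm rep}$ are

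$$\inf_{\text{protocols}}\ \sup_{\mathcal P}\ \big(\mathbb E F(\hat w)-F^*\big),$$

where $\mathcal P$ ranges over the populations allowed by Assumption 1 below.

**Remark 1.** Lack of memory is no restriction under one-shot selection. Under repeated selection it follows [1], where each device overwrites its model with the received one. The scheme of [1] also exchanges norms and power values without error. Our results are unchanged if $O(\ln T)$ such control bits are allowed per device and round (see the end of the Appendix).

## III. Convergence Analysis

This section characterizes the best possible convergence. We give the assumptions, three lemmas for the lower bounds, and then the main theorem.

### A. Preliminaries

**Assumption 1 (Losses).** Every loss is convex and $G$-Lipschitz and has an $L$-Lipschitz gradient, where $G/R\le L\le\infty$. For $L=\infty$, $\nabla f$ denotes a subgradient.

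**Assumption 2 (High dimension).** Put $\Gamma=\gamma\ln T$. For a sufficiently large universal constant $C_0$,

$$C_0\le\Gamma\le T^{1/8},\qquad d\ge C_0\ln T\,\ln^2\Gamma,\qquad 1\le N\le T,\qquad 1\le\gamma_u\le T.$$

Define

$$\kappa=\min\{LR/G,\sqrt{\Gamma\ln\Gamma}\},\qquad \ell=1+\ln\kappa .$$

Then $1\le\ell\le\ln\Gamma$.

Our hard losses are quadratics with many small independent bumps. Fix $0<s\le\rho/2$ and a dimension $m$. On $\mathbb R^m$, let

$$H(x)=\tfrac12\|x\|^2-\tfrac12(\|x\|-\rho)_+^2,\qquad
\chi(x)=\begin{cases}s^2/4-\|x\|^2/2,&\|x\|\le s/2,\\ (s-\|x\|)_+^2/2,&\|x\|>s/2.\end{cases}$$

Let $\mathcal V$ be a maximal $2s$-separated subset of $B(0,\rho/2)$. Comparing volumes gives $|\mathcal V|\ge(\rho/(4s))^m$. For $\beta\in\{\pm1\}^{\mathcal V}$, put

$$\Phi_\beta(x)=H(x)+\tfrac12\sum_{\nu\in\mathcal V}\beta_\nu\,\chi(x-\nu).\tag{1}$$

For $m<d$, let $P$ be $\sqrt{d/m}$ times the first $m$ rows of a uniformly random orthogonal matrix. Then $\|P\|^2=d/m$, $\mathbb EPx=0$ and $\mathbb E\|Px\|^2=\|x\|^2$. By [22, Lemma 2.2], for $x\ne0$ and $\eta>0$,

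$$\Pr(\|Px\|>2\|x\|)\le2^{-m},\qquad \Pr(\|Px\|\le\eta)\le(\sqrt e\,\eta/\|x\|)^m.\tag{2}$$

### B. Theoretical Results on Convergence

**Lemma 1.** The function $\Phi_\beta$ is convex, $\rho$-Lipschitz and $\frac32$-smooth.

*Proof.* The gradient of $\chi$ is $1$-Lipschitz. The bumps are supported on balls with disjoint interiors inside $B(0,\rho)$, where $\nabla^2H=I$. Outside that ball, $0\preceq\nabla^2H\preceq I$. This gives convexity and smoothness. A convex function bounded above by $\rho\|x\|$ plus a constant is $\rho$-Lipschitz. ∎

The next lemma shows that an accurate model reveals a sign.

**Lemma 2.** Let $\|a\|\le R/2$, $0<s\le R$, $\|\mu\|=s/16$, $\Lambda>0$ and $b\in\{\pm1\}$. Suppose $F$ is convex and, for some constant $F_0$ and all $\|x\|\le s/4$,

$$\Big|F(a+x)-F_0-\Lambda\big[(\tfrac12-\tfrac b4)\|x\|^2-\langle\mu,x\rangle\big]\Big|\le10^{-4}\Lambda s^2.\tag{3}$$

Then $F(w)-F^*<\Lambda s^2/5000$ implies $w\in B(a+x_b,s/25)$, where $x_b=\mu/(1-b/2)$. The balls for $b=1$ and $b=-1$ are disjoint.

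*Proof.* The quadratic in (3) is minimized at $x_b$. The ball $B(x_b,s/25)$ lies in $B(0,s/4)$, and $a+x_b\in\mathcal W$. On the boundary of $B(a+x_b,s/25)$, the function $F$ exceeds $F(a+x_b)$ by at least

$$\Lambda s^2/2500-2\cdot10^{-4}\Lambda s^2=\Lambda s^2/5000.$$

By convexity, the same holds outside this ball. Finally, $\|x_1-x_{-1}\|=s/12>2s/25$. ∎

The third lemma is the main step of the one-shot converse. It will show that a device's response to one received signal is useful for only a small volume of possible optima.

**Lemma 3.** Let $0<r\le\rho\le R$, $1\le m\le d/4$ and $m\ln(R/\rho)\le d/4$. Let $u_P(x)\in[0,1]$ be jointly measurable in $P$ and $x\in\mathbb R^m$. Suppose that

$$\int_Bu_P^2\le\theta\,\omega_m(2\zeta)^m\tag{4}$$

for every $P$ and every ball $B\subset\mathbb R^m$ of radius $\zeta\ge\rho$. Then the set

$$\mathcal L=\Big\{a\in\mathcal W:\ \mathbb E\,u_P(Pa)>2^{-m}+2\sqrt\theta\,(14\rho/r)^{m/2}\Big\}$$

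has volume less than $\omega_dr^d$.

*Proof.* Suppose not. Choose $a_0$ and $\zeta_0\in[\rho,R]$ to maximize $\operatorname{vol}(\mathcal L\cap B(a_0,\zeta_0))/\zeta_0^{2m}$. A maximizer exists by continuity and compactness. Let $\pi$ be the uniform distribution on $\mathcal L\cap B(a_0,\zeta_0)$.

Comparison with the ball $\mathcal W$ shows that this set has volume at least $\omega_dr^d(\zeta_0/R)^{2m}$. Since $(R/\rho)^{2m}\le2^d$, it follows that

$$\pi(B(a,\zeta))\le(\rho/\zeta_0)^{2m}(2\zeta/r)^d$$

for all $a$ and $\zeta$. Combining this with maximality gives

$$\pi(B(a,\zeta))\le\begin{cases}\min\{1,(\zeta/\zeta_0)^{2m}\},&\zeta\ge\rho,\\ (\rho/\zeta_0)^{2m}\min\{1,(2\zeta/r)^{2m}\},&\zeta<\rho.\end{cases}$$

Hence, for every $a$,

$$\int\frac{d\pi(a')}{\|a-a'\|^m}=\int_0^\infty\pi\big(B(a,z^{-1/m})\big)dz\le\frac2{\zeta_0^m}+2\Big(\frac\rho{\zeta_0}\Big)^{2m}\Big(\frac2r\Big)^m\le4\Big(\frac{2\rho}{r\zeta_0}\Big)^m.$$

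Let $\pi_P$ be the image of $\pi$ under $P$. Fatou's lemma and (2) give

$$\mathbb E\int\liminf_{\eta\to0}\frac{\pi_P(B(x,\eta))}{\omega_m\eta^m}\,d\pi_P(x)\le\frac4{\omega_m}\Big(\frac{2\sqrt e\,\rho}{r\zeta_0}\Big)^m.\tag{5}$$

A measure whose lower density is finite almost everywhere with respect to itself is absolutely continuous [17, Theorem 2.12]. So $\pi_P$ almost surely has a density $p_P$, and the left side of (5) equals $\mathbb E\int p_P^2$.

By (2), the expected mass of $\pi_P$ outside $B(Pa_0,2\zeta_0)$ is at most $2^{-m}$. Inside that ball we use the Cauchy–Schwarz inequality with (4) and (5), and obtain

$$\int\mathbb E\,u_P(Pa)\,d\pi(a)\le2^{-m}+2\sqrt\theta\,(8\sqrt e\,\rho/r)^{m/2}.$$

Since $8\sqrt e<14$, this contradicts $\pi(\mathcal L)=1$. ∎

We now state the main result.

**Theorem 1.** Under Assumptions 1 and 2,

$$\boxed{\ \mathcal E_{\rm one}\asymp\frac{GR}{\Gamma}\cdot\frac{\kappa}{1+\ln\kappa},\qquad\qquad \mathcal E_{\rm rep}\asymp\frac{GR}{\Gamma}.\ }$$

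Both orders are attained with one device per round and instantaneous CSI.

*Proof.* The lower bounds are proved in the Appendix. The upper bounds are Theorems 2 and 3. ∎

**Remark 2.** Theorem 1 has the following consequences in the range of Assumption 2.

1. Repeated selection reduces the gap by a factor of order $\kappa/(1+\ln\kappa)$. For nonsmooth losses, a gap of $\varepsilon GR$ requires $\Gamma\asymp\varepsilon^{-2}/\ln(1/\varepsilon)$ under one-shot selection, and only $\Gamma\asymp\varepsilon^{-1}$ under repeated selection.
2. Neither order depends on $N$ or $\gamma_u$. The downlink term in the bound of [1] decreases as more devices are averaged, but the minimax gap caused by the downlink does not average out.
3. Training longer helps only through the factor $\ln T$, which comes from waiting for strong downlink gains. Joint optimization over all rounds with non-causal CSI, raised in [1, Remark 4], improves the minimax gap by at most a constant factor.
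4. The same orders hold under the sum power constraint $\sum_k\|x_k(t)\|^2\le d$. It is stricter than the individual constraint, and both of our schemes satisfy it.

## IV. Optimality Gap Minimization

### A. Problem Formulation

Both schemes select one device per round and use truncated channel inversion. Call a round *good* if that device has $|h^{\rm dl}|^2\ge\frac12\ln T$ and $|h^{\rm up}|^2\ge1$. Other rounds are left unused.

The number of good rounds is binomial with mean $\sqrt T/e$. By Chebyshev's inequality, it is at least $n=\lfloor\sqrt T/4\rfloor$ except with probability $C/\sqrt T$. The exception adds at most $CGR/\sqrt T$ to the gap, so we analyze $n$ good rounds.

In a good round, the transmitters lower their powers so that the downlink SNR is $\Gamma/2$ and the uplink SNR is one. A vector $g$ with $\|g\|\le G$, sent uncoded, then reaches the PS with independent centered noise of mean square $G^2$.

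For a subgradient $g$ of $f$ at $v$, define its error at $w$ by

$$e(w;v)=f(w)-f(v)-\langle g,w-v\rangle\ge0.$$

Convexity gives

$$\langle g,w-w'\rangle\ge f(w)-f(w')-e(w;v)\quad\text{for all }w'.\tag{6}$$

The following standard lemma reduces the design problem to making this error small.

**Lemma 4.** Suppose that, for each $w\in\mathcal W$, a procedure returns a vector $\hat g$ with $\mathbb E\|\hat g\|^2\le V^2$ and

$$\langle\mathbb E\hat g,w-w'\rangle\ge F(w)-F(w')-\varepsilon\quad\text{for all }w'\in\mathcal W.$$

Run $M$ projected gradient steps from $0$, with step size $R/(V\sqrt M)$ and a fresh call at each step. The average iterate has expected gap at most $\varepsilon+RV/\sqrt M$.

*Proof.* Let $\Pi$ be the projection onto a ball centered at $0$, and let $u_1=0$ and $u_{i+1}=\Pi(u_i-\eta\xi_i)$. Expanding $\|u_{i+1}-u\|^2$ and summing gives, for every $u$ in the ball,

$$\sum_i\langle\xi_i,u_i-u\rangle\le\frac{\|u\|^2}{2\eta}+\frac\eta2\sum_i\|\xi_i\|^2.\tag{7}$$

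Apply (7) at a minimizer of $F$, take expectations, and use convexity. ∎

### B. Optimal Solution under Repeated Selection

Put $\lambda=G/R$ and $M=\lfloor\sqrt n\rfloor$. The PS runs Lemma 4 for $M$ steps, and each step uses one session of Algorithm 1.

**Algorithm 1: Analog session at the model $w$**

1. Call a new device, with loss $f$, and select it until $M$ good rounds have occurred. Set $u_1=0$.
2. In good round $i$, the PS sends $w+u_i/\lambda$ uncoded, scaled by $\sqrt d/(2R)$. After rescaling, the device has $v_i=w+u_i/\lambda+n_i$.
3. The device trains to $p_i=\arg\min_p\{f(p)+\frac\lambda2\|p-v_i\|^2\}$ and uploads $g_i=\lambda(v_i-p_i)$.
4. The PS receives $\hat g_i$. It sets $u_{i+1}$ to the projection of $u_i+(\hat g_i-u_i)/\sqrt{5M}$ onto $B(0,G)$.
5. The session returns $\frac1M\sum_i\hat g_i$.

**Theorem 2.** This scheme has expected gap at most $2GR/\Gamma+CGR\,T^{-1/8}\le CGR/\Gamma$.

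*Proof.* Since $\|w+u_i/\lambda\|\le2R$, the downlink power constraint holds, and $\mathbb E\|n_i\|^2=8R^2/\Gamma$. The vector $g_i$ is a subgradient of $f$ at $p_i$, so $\|g_i\|\le G$.

Fix a subgradient $g^*$ of $f$ at $w$, and put $\Delta_i=g_i-u_i$. Then $w-p_i=\Delta_i/\lambda-n_i$. By convexity,

$$\begin{aligned}e(w;p_i)&\le\langle g^*-g_i,w-p_i\rangle\\
&=\tfrac1\lambda\langle g^*-u_i,\Delta_i\rangle-\langle g^*-u_i,n_i\rangle-\tfrac1\lambda\|\Delta_i\|^2+\langle\Delta_i,n_i\rangle\\
&\le\tfrac1\lambda\langle g^*-u_i,\Delta_i\rangle-\langle g^*-u_i,n_i\rangle+\tfrac\lambda4\|n_i\|^2.\end{aligned}$$

The middle term has mean zero. Apply (7) with $\xi_i=u_i-\hat g_i$, whose mean square is at most $5G^2$. This gives $\mathbb E\sum_i\langle g^*-u_i,\Delta_i\rangle\le G^2\sqrt{5M}$, and therefore

$$\frac1M\sum_i\mathbb E\,e(w;p_i)\le GR\sqrt{5/M}+\frac{2GR}\Gamma.$$

By (6), Lemma 4 applies with this value of $\varepsilon$ and with $V^2=2G^2$. Finally, $M\asymp T^{1/4}$. ∎

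### C. Optimal Solution under One-Shot Selection

The PS now has no estimate of the next device's gradient. The scheme relies on a different fact: downlink noise is most harmful where the loss is strongly curved, and such points occupy little volume. A device can therefore decode a finer description of exactly those points.

Let $Z\sim\mathcal N(0,I_d/d)$, so that $\Pr(\|Z\|\ge2)\le2^{-d}$. For a loss $f$ and $r>0$, define

$$f_r(v)=\mathbb Ef(v+rZ),\qquad\tau_r(v)=\mathbb E\langle\nabla f(v+rZ),rZ\rangle,\qquad G_r=\min\{G,Lr\}.$$

**Lemma 5.** The following hold.

(a) The eigenvalues of $\nabla^2f_r(v)$ are nonnegative. Their mean is $\bar h=\tau_r(v)/r^2$, and their mean square is at most $\min\{G^2/r^2,L\bar h\}$.

(b) We have $0\le f_r-f\le\tau_r\le rG_r$, $\ \tau_{r/2}\le\tau_r/2$, and $f_{\sqrt2r}-f_r\ge(\sqrt2-1)\tau_r$.

(c) We have $\mathbb E\,e(w;w+rZ)\le\tau_r(w)$, and $f_r-f$ is $2G_r$-Lipschitz.

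*Proof.* Gaussian integration by parts gives $\mathbb E[\nabla f(v+rZ)Z^T]=(r/d)\nabla^2f_r(v)$. Taking the trace gives the mean in (a). Bessel's inequality for the orthonormal variables $\sqrt d\,Z_i$ gives $(r^2/d)\|\nabla^2f_r\|_F^2\le G^2$. Also $0\preceq\nabla^2f_r\preceq LI$. This proves (a) and $\tau_r\le rG_r$.

The map $r\mapsto f_r(v)$ is convex, is at least $f(v)=f_0(v)$, and has derivative $\tau_r(v)/r$. This gives the rest of (b).

For (c), the expectation equals $f(w)-f_r(w)+\tau_r(w)$, and $\|\nabla f_r-\nabla f\|\le\min\{2G,Lr\}$. ∎

Set

$$r_j=\frac{48R}{2^j\sqrt\Gamma},\qquad\varepsilon=\frac{9Gr_0^2\kappa}{R\ell},\qquad J=\lceil\log_2\ell\rceil,$$

and define the sets on which resolution $r_j$ is too coarse:

$$\mathcal B_j=\{v\in B(0,2R):f_{r_j}(v)-f(v)>\varepsilon\}.$$

We have $r_0\le R/2$. Since $\min\{R/r_0,LR/G\}\le\kappa$, we also have

$$r_jG_{r_j}\le2^{-j}\ell\varepsilon.\tag{8}$$

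In particular, $\mathcal B_J$ is empty by Lemma 5(b).

**Lemma 6.** For every loss and every $j\ge0$, $\ \operatorname{vol}(\mathcal B_j)\le2^{-(j+1)d}\operatorname{vol}(B(0,2R))$.

*Proof.* Let $v\in\mathcal B_j$. Lemma 5 gives $\bar h>\varepsilon/r_j^2$. By Lemma 5(a) and the Paley–Zygmund inequality, the fraction of eigenvalues of $\nabla^2f_{r_j}(v)$ that are at least $\bar h/2$ is at least

$$\frac14\max\Big\{\frac{\varepsilon}{Lr_j^2},\frac{\varepsilon^2}{G^2r_j^2}\Big\}\ge\frac{9\cdot4^j}{4\ell}.$$

Here the first term suffices when $\kappa=LR/G$, and the second suffices when $\kappa^2=\Gamma\ln\Gamma\ge\Gamma\ell$.

Moreover, $(R/G)\bar h/2\ge9\kappa/(2\ell)\ge e^{\ell/2}$, because $\kappa=e^{\ell-1}$ and $e^{\ell/2-1}\ge\ell/2$. Hence

$$\det\big(I+(R/G)\nabla^2f_{r_j}(v)\big)\ge\exp(9\cdot4^jd/8).$$

This determinant is the Jacobian of $v\mapsto v+(R/G)\nabla f_{r_j}(v)$. That map is injective by convexity and sends $B(0,2R)$ into $B(0,3R)$. The relative volume of $\mathcal B_j$ is thus at most $(3/2)^d\exp(-9\cdot4^jd/8)\le2^{-(j+1)d}$. ∎

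Let $\mathcal C$ be a maximal $4\sqrt d$-separated set of noiseless received signals in $B(0,\sqrt{d\Gamma/2})$. Then $|\mathcal C|\ge(\sqrt\Gamma/6)^d$, and nearest-neighbor decoding fails with probability at most $2^{-d}$. The PS runs Lemma 4 for $n$ steps, and each step uses Algorithm 2.

**Algorithm 2: Coded round at the model $w$**

1. The shared seed provides a uniform level $j\in\{0,\dots,J\}$ and a list of $M_j=\lceil(4R/r_j)^d\rceil$ independent uniform points of $B(0,2R)$. Each point has an independent uniform label in $\mathcal C$.
2. The PS scans the list and accepts a point $v$ with probability $\exp(-d\|v-w\|^2/(2r_j^2))$. It sends the label of the first accepted point, or any label if there is none.
3. For each list point, the device sets $v_j$ equal to that point and draws $v_{i-1}=v_i+\sqrt3\,r_iZ_i$ for $i=j,\dots,1$, using independent copies of $Z$. It *marks* the point if $v_j\notin\mathcal B_j$ and $v_i\in\mathcal B_i$ for all $i<j$.
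4. If exactly one marked point carries the decoded label, the device uploads $\nabla f$ at that point. Otherwise it stays silent.
5. The PS multiplies the received vector by $J+1$ and returns it.

**Theorem 3.** This scheme has expected gap at most $CGR\kappa/(\Gamma\ell)$.

*Proof.* We first compare the round with an ideal one. Four things can go wrong.

- *No point is accepted.* Since $\omega_d\le(2\pi e/d)^{d/2}$, each point is accepted with probability at least $\frac12(r_j/(2\sqrt eR))^d$. All are rejected with probability at most $\exp(-\frac12(2/\sqrt e)^d)\le2^{-d}$.
- *The Gaussian is truncated.* The accepted point has the law of $w+r_jZ$ conditioned on $B(0,2R)$. This is within total variation $2^{-d}$ of the unconditioned law.
- *The label is decoded wrongly.* This has probability at most $2^{-d}$.
- *Another marked point has the same label.* For $j\ge1$, the vector $v_{j-1}$ drawn from a uniform list point has density at most $1/\operatorname{vol}(B(0,2R))$. By Lemma 6, the expected number of marked points is at most $M_j2^{-jd}\le2(\sqrt\Gamma/12)^d$. This also holds for $j=0$. Labels are independent of marks and acceptances, so a collision has probability at most $2\cdot2^{-d}$.

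Now draw $v_J=w+r_JZ$ and continue the chain of step 3 down to $v_0$. Each $v_i$ then has the law of $w+r_iZ$. Let $j^*$ be the least $i$ with $v_i\notin\mathcal B_i$, which exists because $\mathcal B_J$ is empty.

Up to total variation $5\cdot2^{-d}$, the device uploads $\mathbf 1\{j=j^*\}\nabla f(v_j)$. The mean of the returned vector is therefore within $10(J+1)G2^{-d}$ of $\mathbb E\nabla f(v_{j^*})$.

It remains to bound, for each fixed $f$,

$$\mathbb E\,e(w;v_{j^*})\le\sum_{j=0}^J\mathbb E\big[e(w;v_j)\mathbf 1\{v_j\notin\mathcal B_j\}\big].$$

By Lemma 5(b) and (c), the levels with $\tau_{r_j}(w)\le5\varepsilon$ contribute at most $10\varepsilon$ in total.

At any other level, $f_{r_j}(v_j)-f(v_j)$ has mean $f_{\sqrt2r_j}(w)-f_{r_j}(w)>2\varepsilon$. Gaussian concentration for Lipschitz functions, with Lemma 5(c) and (8), gives

$$\Pr(v_j\notin\mathcal B_j)\le e^{-d/(8\ell^2)}+2^{-d}\le T^{-2}.$$

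Since $e(w;v_j)\le2G\|v_j-w\|$, the Cauchy–Schwarz inequality bounds this level's contribution by $2Gr_j/T$. Thus $\mathbb E\,e(w;v_{j^*})\le10\varepsilon+2GR/T$.

Apply (6) and Lemma 4 with $V^2=2(J+1)^2G^2$. The gap is at most $10\varepsilon+C(J+1)GR\,T^{-1/4}$. This proves the theorem, since $T\ge\Gamma^8$ and $\kappa\ge\ell$. ∎

**Remark 3.** Suppose instead that $w$ is broadcast uncoded and the device returns one gradient. Lemmas 4 and 5, with $r^2=2R^2/\Gamma$, give a gap of at most $C\min\{LR^2/\Gamma,GR/\sqrt\Gamma\}$. This is within a factor $C\ell$ of $\mathcal E_{\rm one}$. Under one-shot selection, coding and unlimited local training together gain at most this logarithmic factor.

## V. Conclusion

This paper determined the order of the minimax optimality gap of high-dimensional convex FL over noisy fading links, under both one-shot and repeated device selection. For nonsmooth losses the two gaps are $GR/\sqrt{\Gamma\ln\Gamma}$ and $GR/\Gamma$. The improvement needs no memory at the devices and is attained by analog transmission.

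The results are worst-case, and their constants are not optimized. The lower bounds use losses with exponentially many parameters, and the one-shot bound uses a large population. Algorithm 2 takes time exponential in $d$, and whether its logarithmic gain can be obtained efficiently remains open.

## Appendix: Proof of the Lower Bounds in Theorem 1

### A. A Common Reduction

There are at most $T^3$ pairs $(t,k)$, which we call *contacts*. With probability at least $1-2/T\ge1/2$, all gains are at most $4\ln T$. Fix such gains and fix the shared seed, which we take to include all private randomness.

*Downlink.* Let $p(y|x)$ be the downlink density of a contact, and let $q$ be the density of $\mathcal N(0,(1+4\Gamma)I_d)$. The noiseless received signal has squared norm at most $4\Gamma d$. Maximizing the ratio of the two Gaussian densities over $y$ gives $p(y|x)/q(y)\le(e(1+4\Gamma))^{d/2}$. Hence

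$$p(y|x)\le A\,q(y),\qquad A=(4\sqrt\Gamma)^d.\tag{9}$$

*Uplink.* Split the uplink noise into $N$ independent parts of variance $1/N$. Give the PS each device's signal separately, with one part added. The PS can rebuild its actual observation from these *responses*. By the Gaussian capacity bound, a response carries information at most

$$\tfrac d2\ln(1+4N\gamma_u\ln T)\le d^2\tag{10}$$

about the device's loss, for every value of the downlink signal.

*Index inequality.* Let $\beta$ be a vector of independent uniform signs and let $O$ be any observation. Let $D_\nu$ be the total variation distance between the laws of $O$ given $\beta_\nu=1$ and given $\beta_\nu=-1$. Pinsker's inequality and independence give

$$\sum_\nu D_\nu^2\le2\sum_\nu I(\beta_\nu;O)\le2I(\beta;O).\tag{11}$$

In each case below, we draw a population whose objective satisfies (3) with a uniform sign $b$ and a fixed vector $\mu$ of norm $s/16$. We show that no test based on $(a,\hat w)$ finds $b$ with probability above $3/4$. By Lemma 2, the conditional expected gap is then at least $\Lambda s^2/20000$. The minimax gap is at least half of this.

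### B. Repeated Selection

Use (1) with

$$m=d,\qquad\rho=R,\qquad s=\frac R{64\sqrt\Gamma},\qquad\Lambda=\frac G{4R}.$$

Then $|\mathcal V|\ge4^dA$. Draw $\beta$ and $a\in\mathcal V$ uniformly and independently. The population has two equally likely losses,

$$2\Lambda\Phi_\beta(w)\qquad\text{and}\qquad-2\Lambda\langle a+\mu,w\rangle.$$

Both satisfy Assumption 1, by Lemma 1. Their average satisfies (3) with no error and with $b=\beta_a$.

For each contact, draw $\lceil Ad\rceil$ independent signals from $q$. For each signal, record a response of a device of the first type, with fresh uplink noise. The resulting table is independent of $a$. By (10), its information about $\beta$ is at most $2T^3Ad^3$.

A simulator that knows $a$ and the table can run the whole protocol. It draws the device types and simulates the second type directly. When a device of the first type is sent $x$, the simulator scans that contact's list and accepts a signal $y$ with probability $p(y|x)/(Aq(y))$. It then uses the recorded response to the first accepted signal.

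Each list is used at most once, and an accepted signal has law $p(\cdot|x)$. So the simulation is exact unless a list is exhausted, which has probability at most $T^3e^{-d}$.

Apply (11) to the table and average over $a$. Any test finds $\beta_a$ with probability at most

$$\tfrac12+\sqrt{T^3d^34^{-d}}+T^3e^{-d}\le\tfrac34.$$

Since $\Lambda s^2\asymp GR/\Gamma$, this proves the lower bound on $\mathcal E_{\rm rep}$.

### C. One-Shot Selection

Use (1) with

$$m=\Big\lfloor\frac d{4\ell}\Big\rfloor,\qquad\rho=\frac{R\sqrt\ell}\kappa,\qquad r=\frac R{16\sqrt\Gamma},\qquad s=\frac r{224},\qquad\Lambda=\frac{G\kappa}{12\ell R}.$$

The function $\sqrt{1+\ln\kappa}/\kappa$ decreases for $\kappa\ge1$, so $R/\sqrt{2\Gamma}\le\rho\le R$. Also $\ln(R/\rho)\le\ell$. Thus the parameters satisfy the conditions of Lemma 3.

Assumption 2 gives

$$m\ge\frac d{8\ell}\ge\frac18\max\{C_0\ln T,\sqrt{C_0d}\}.\tag{12}$$

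So $2^{-m}$ is smaller than any fixed inverse power of $Td$ once $C_0$ is large enough.

*The population.* Draw $a$ uniformly from $B(0,R/2)$, and draw a uniform sign $b$. Given $(a,b)$, each device independently draws the matrix $P$ and a uniform $\nu\in\mathcal V$. It sets $\beta_\nu=b$ and draws all other signs independently and uniformly. Its loss is

$$f(w)=\Lambda\big[\Phi_\beta(Pw-\sigma)-\langle\mu,w\rangle\big],\qquad\sigma=Pa-\nu.$$

The loss is determined by $(P,\sigma,\beta)$. The device is not told $a$ or $\nu$.

By Lemma 1, the smoothness of $f$ is at most $\frac32\Lambda d/m\le12\ell\Lambda\le L$. Its Lipschitz constant is at most $\Lambda\rho(\sqrt{8\ell}+1)\le G$. So Assumption 1 holds.

All bumps except the one at $\nu$ vanish in expectation, and therefore

$$F(a+x)=\Lambda\Big[\mathbb EH(Px+\nu)+\tfrac b2\,\mathbb E\chi(Px)-\langle\mu,a+x\rangle\Big].$$

Let $\|x\|\le s/4$. Replacing $H$ and $\chi$ by their inner quadratic pieces gives exactly the quadratic in (3), up to a constant. The replacement changes nothing when $\|Px\|\le s/2$. Otherwise it changes the integrand by at most $\|Px\|^2\le(d/m)s^2/16$. By (2), the total error is at most $\Lambda s^2d\,2^{-m}$. Hence (3) holds, by (12).

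*One contact.* Fix a contact and a received signal $y$. For fixed $(P,\sigma)$, the response is the output of a channel with input $\beta$. Let $D_\nu(P,\sigma)$ be the distances of (11) for this channel. By (10),

$$\sum_\nu D_\nu(P,\sigma)^2\le2d^2.$$

Define

$$u_P(x)=\frac1{|\mathcal V|}\sum_\nu D_\nu(P,x-\nu),\qquad U_y(a)=\mathbb E\,u_P(Pa).$$

Given $a$ and $y$, the laws of the response under $b=1$ and $b=-1$ are within total variation $U_y(a)$.

To check (4), apply Jensen's inequality to $u_P^2$ and substitute $\sigma=x-\nu$ in each term. If $x$ ranges over a ball of radius $\zeta\ge\rho$, then $\sigma$ stays in the concentric ball of radius $2\zeta$. So (4) holds with $\theta=2d^2(4s/\rho)^m$.

Since $56s/r=1/4$, the threshold in Lemma 3 is at most $\delta=4d\,2^{-m}$. Hence, for every $y$,

$$\Pr_a\big(U_y(a)>\delta\big)\le(2r/R)^d.$$

Using (9), we obtain

$$\mathbb E_a\sup_{\|x\|^2\le d}\int p(y|x)U_y(a)\,dy\le\delta+A\int q(y)\Pr_a\big(U_y(a)>\delta\big)dy\le\delta+2^{-d}.\tag{13}$$

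The supremum is inside the expectation, so (13) covers every broadcast, even one chosen with knowledge of $a$.

*All contacts.* For the same $a$, couple the runs with $b=1$ and $b=-1$. While their past responses agree, they use the same broadcast. Each device is new, so its two responses can be maximally coupled. Summing (13) over all contacts, the runs disagree with probability at most

$$T^3(4d\,2^{-m}+2^{-d})\le\tfrac12,$$

by (12). No test based on $(a,\hat w)$ therefore succeeds with probability above $3/4$. Since $\Lambda s^2\asymp GR\kappa/(\Gamma\ell)$, this proves the lower bound on $\mathcal E_{\rm one}$. ∎

Finally, suppose each contact includes an error-free exchange of $O(\ln T)$ control bits, as in Remark 1. Give the PS the device's control messages and response for every possible sequence of PS control bits. This multiplies the bound (10) by $T^{O(1)}$, which both arguments absorb after $C_0$ is increased.

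## References

[1] W. Guo, R. Li, C. Huang, X. Qin, K. Shen, and W. Zhang, "Joint device selection and power control for wireless federated learning," arXiv:2205.09306, 2022.

[2] H. B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] P. Kairouz *et al.*, "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, 2021.

[4] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[5] X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, "Optimized power control design for over-the-air federated edge learning," *IEEE J. Sel. Areas Commun.*, 2022.

[6] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" *IEEE J. Sel. Areas Inf. Theory*, 2022.

[7] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," arXiv:2008.11141, 2020.

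[8] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198, 2021.

[9] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406, 2023.

[10] Z. Qin, Z. Jin, J. Huang, M. Xiao, and X. Chen, "Rateless coding for efficient model broadcast in federated learning," arXiv:2611.15499, 2026.

[11] A. Khaled and P. Richtárik, "Gradient descent with compressed iterates," arXiv:1909.04716, 2019.

[12] R. Dorfman, S. Vargaftik, Y. Ben-Itzhak, and K. Y. Levy, "DoCoFL: Downlink compression for cross-device federated learning," in *Proc. ICML*, 2023.

[13] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *Proc. NeurIPS*, 2015.

[14] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *Proc. STOC*, 2020.

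[15] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, 1999.

[16] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, 2010.

[17] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press, 1995.

[18] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, 2012.

[19] A. D. Wyner and J. Ziv, "The rate-distortion function for source coding with side information at the decoder," *IEEE Trans. Inf. Theory*, 1976.

[20] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, 1976.

[21] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[22] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Struct. Algorithms*, 2003.
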